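# A Darling–Erdős law and a sharp detection boundary for rank-adaptive covariance testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank-adaptive covariance test of Veitch, He and Park standardizes the Ky-Fan($k$) norms of the difference of two sample covariance matrices and takes their maximum over $k$. We ask what this maximization does to the null distribution and to the power. We consider two Gaussian samples of equal size, with $p=O(n)$ and covariances that differ from the identity in bounded rank. Under the null hypothesis the statistic has a Gumbel limit. Its normalization contains a fourfold logarithm, and depends on the common covariance only through whether an eigenvalue exceeds an explicit threshold. We then locate the detection boundary of the test, which lies just below the spectral phase transition. It follows that the adaptive test does not behave like the best of its components. At the transition it is consistent, although no choice of $k$ gives a consistent test. Slightly further below, its power tends to its level, although a suitable $k$ retains power.

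## 1 Introduction

### 1.1 Scanning over ranks in covariance testing

Two populations may differ in covariance along only a few directions, whose number is unknown. Veitch et al. (2023) address this problem with the Ky-Fan($k$) norm $T_k$ of $\widehat\Sigma_1-\widehat\Sigma_2$, the sum of its $k$ largest singular values. Their statistic $T_{\mathrm{RACT}}$ is the largest of $T_1,\dots,T_K$ after each has been standardized by its null mean and variance.

They prove that the permutation version has exact level, and that the test is consistent against fixed alternatives when $p=o(\sqrt n)$ and $K$ is bounded. Their recommended $K$, however, grows with the dimension. They leave open whether $T_{\mathrm{RACT}}$ has a universal null limit. They also suggest that its power should be near that of the best single $T_k$.

### 1.2 How many tests does the scan contain?

Each $T_k$ is a partial sum. For partial sums of independent variables, the largest standardized sum obeys the theorem of Darling and Erdős (1956). Here the summands are ordered singular values, which are strongly dependent, and the scan passes from the edge of the spectrum into its bulk. We ask whether there is a Darling–Erdős theorem for Ky-Fan norms, and whether the scan really performs like its best component.

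### 1.3 Literature review

Among two-sample covariance tests, Cai et al. (2013) and Chen et al. (2019) obtain Gumbel limits for maxima over entries and over thresholding levels. Lam et al. (2025) combine a Frobenius statistic with leading spiked eigenvalues.

The closest work on partial sums of ordered eigenvalues is by Bao et al. (2013). They prove a functional central limit theorem for Wigner matrices when $k/p$ stays away from $0$ and $1$; see also Grabsch et al. (2017). At the other end, Fan and Johnstone (2022) prove a local law and a Tracy–Widom limit for a class that includes differences of Wishart matrices. Basor and Widom (1999) and Li et al. (2021) treat smooth linear statistics on a single intermediate edge scale, and our limiting covariance is an instance of their quadratic form. These results do not control a maximum over an unbounded number of scales.

Baik et al. (2005) discovered the phase transition for the largest eigenvalue of a spiked matrix. Onatski et al. (2013) and Dobriban (2017) study tests with power below it. In one-sample models, critical spikes are known to be consistently detectable (Perry et al., 2018; see also Johnstone et al., 2020). Closest to our power analysis, Gaudreau Lamarre (2025) shows that each critical spike shifts the exponential traces of the limiting edge process by $1/2$, and recovers the number of spikes by averaging over scales. The same shift drives our results, where we need it at finite $p$, uniformly over scales, and below the critical window.

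### 1.4 Our contributions

We find the null limit of $T_{\mathrm{RACT}}$ with all constants (Theorem 1) and its detection boundary (Theorem 2). We also bound the power of every individual Ky-Fan test at and below the transition (Theorem 3). The results hold uniformly over $p=O(n)$, so they include both $p=o(\sqrt n)$ and $p>n$. We know of no earlier limit law for the largest standardized Ky-Fan norm in any random matrix model.

Section 2 fixes the setting, Section 3 states the results, and Section 4 works out the case of one spike. Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Methodology

### 2.1 Notation and setup

We observe independent samples of sizes $n_1,n_2$ from two Gaussian distributions on $\mathbb R^p$. Their covariances are $\Sigma_1,\Sigma_2$, their sample covariances are $\widehat\Sigma_1,\widehat\Sigma_2$, and $n=n_1+n_2$. All parameters may depend on $p$.

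**Condition 1.** As $p\to\infty$: (i) $n_1=n_2$ and $p/n$ is bounded; (ii) for a fixed $r\ge1$ and in some orthonormal basis, $\Sigma_s=\mathrm{diag}(S_s,I_{p-r})$ for $s=1,2$, where the eigenvalues of $S_s$ are bounded away from zero and infinity.

Put $N=n_1-1$ and $\tau^2=p/(2N)$.

### 2.2 Fixed-$k$ and adaptive Ky-Fan tests

Following equation (2) of Veitch et al. (2023), define
$$T_k=\|\widehat\Sigma_1-\widehat\Sigma_2\|_{(k)},\qquad Z_k=\frac{T_k-\mathrm E_{H_0}T_k}{\sqrt{\mathrm{Var}_{H_0}T_k}},\qquad T_{\mathrm{RACT}}=\max_{1\le k\le K}Z_k,$$
where $K\le p$. The level-$\alpha$ test based on a statistic rejects when that statistic exceeds its null $(1-\alpha)$-quantile.

### 2.3 Distance to the phase transition

Let
$$R(x)=\frac{x}{1-\tau^2x^2},\qquad J(x)=\frac1x+R(x).$$
On $(0,1/\tau)$ the convex function $J$ has minimum $e_*=J(m_*)$, where
$$m_*^2=\frac{2}{1+2\tau^2+\sqrt{1+8\tau^2}}.$$
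The points $\pm e_*$ are the edges of the bulk spectrum of $(\widehat\Sigma_1-\widehat\Sigma_2)/(2\tau)$. Define
$$H_+=e_*I_r-\frac1{2\tau}\Big(\frac{S_1}{1-\tau m_*}-\frac{S_2}{1+\tau m_*}\Big),$$
and define $H_-$ by exchanging $S_1$ and $S_2$. Let $\varepsilon_1\le\dots\le\varepsilon_{2r}$ be the eigenvalues of $H_+$ and $H_-$ taken together. An $\varepsilon_l$ that stays negative produces an outlying singular value, and $\varepsilon_1=0$ is the phase transition.

## 3 Theoretical analysis

### 3.1 Null hypothesis $\Sigma_1=\Sigma_2$

When $\Sigma_1=\Sigma_2=\Sigma$, we have $H_\pm=e_*I_r-R(m_*)S_1$. An eigenvalue of $\Sigma$ therefore produces outliers when it exceeds
$$\lambda_c=\frac{e_*}{R(m_*)}=\frac{3+\sqrt{1+8\tau^2}}2 .$$

**Theorem 1.** *Assume Condition 1 with $\Sigma_1=\Sigma_2=\Sigma$. Suppose that, for some fixed $c>0$, no eigenvalue of $\Sigma$ lies in $(\lambda_c,\lambda_c+c)$. Set $k_*=1$ if $\|\Sigma\|\le\lambda_c$, and $k_*=p^{1/4}$ otherwise. If $L=\log(K/k_*)\to\infty$, then for every real $x$,*
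$$\mathbb P\Big\{\sqrt{2\log L}\;T_{\mathrm{RACT}}-2\log L-\tfrac12\log\log\log L+\log(6\pi)\le x\Big\}\to\exp(-e^{-x}).$$

The proof shows that, in the time $t=\frac13\log k$, the sequence $Z_k$ is close to a centered stationary Gaussian process $\xi$ with covariance
$$\gamma(t)=\cosh t+\sinh^2t\,\log\tanh(|t|/2)=1-t^2\log(1/|t|)+O(t^2)\quad(t\to0).\tag{1}$$
This process narrowly fails to be differentiable, which accounts for the fourfold logarithm of $K$.

Within this class of covariances the limit is universal up to a single shift. A strong common factor creates outliers whose noise dominates the first $p^{1/4}$ norms. When $K\asymp p$, this removes a quarter of the scales and moves the Gumbel limit by $\log(3/4)$, whatever the number and strength of such factors.

### 3.2 Alternative hypotheses $\Sigma_1\ne\Sigma_2$

In this subsection, null moments and critical values are computed at $\Sigma_1=\Sigma_2=I$. For $\varepsilon\ge0$, with $1/0=\infty$, define
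$$a(\varepsilon)=\sqrt{2\log\log\max\{e,\min(p,1/\varepsilon)\}},\qquad \Delta_p=\max_{1\le l\le2r}\Big\{a(\varepsilon_l)+\frac{\pi l}4\Big\}-a(0).$$

**Theorem 2.** *Assume Condition 1, $\varepsilon_1\ge0$ and $K\asymp p$. Fix $\alpha\in(0,1)$.*

*(a) If $\liminf\Delta_p>0$, the power of the test based on $T_{\mathrm{RACT}}$ tends to $1$. This holds in particular when $\varepsilon_1=0$.*

*(b) If $\limsup\Delta_p<0$, its power tends to $\alpha$.*

Let $\mathrm{pow}_k(\alpha)$ be the power of the level-$\alpha$ test based on $T_k$ alone.

**Theorem 3.** *Assume Condition 1 and $\varepsilon_1\ge0$. There is a constant $C$ such that, for all large $p$ and all $\alpha\in(0,1)$,*
$$\max_{1\le k\le p}\mathrm{pow}_k(\alpha)\le\frac{C}{\log(1/\alpha)}.$$

At the transition, then, an oracle who knows the alternative cannot choose $k$ so as to obtain a test that is consistent at every level. The adaptive test is consistent at every level. The reason is that a critical spike raises $Z_k$ by $\pi/4$ on all intermediate scales at once. This is comparable to the spread of one $Z_k$, but much larger than the spread of their maximum, which is of order $(\log\log p)^{-1/2}$.

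**Remark 1.** Veitch et al. (2023) take the smallest $K$ for which the top $K$ eigenvalues of the pooled covariance $\widehat\Sigma$ explain 80% of its variation. Under Condition 1 with equal means, this gives $K\ge0.8\operatorname{tr}\widehat\Sigma/\|\widehat\Sigma\|\ge cp$ with probability tending to one. The statistic is monotone in $K$, and the limits for $K=\lceil cp\rceil$ and $K=p$ agree. Theorems 1 and 2 thus cover this random $K$, with $L=\log(p/k_*)$.

## 4 Example: a single spike

Let $\Sigma_2=I$ and $\Sigma_1=I+\theta\mathbf v\mathbf v^\top$, with $|\mathbf v|=1$ and $0\le\theta\le\theta_c:=2\tau(1/m_*-\tau)$. Then $\varepsilon_1=(1-\theta/\theta_c)/m_*$ and $\varepsilon_2\ge1$. If
$$\log\frac{1}{1-\theta/\theta_c}=(\log p)\exp\big(-b\sqrt{2\log\log p}\big)$$
for a constant $b\ge0$, then $\Delta_p\to\pi/4-b$.

- If $b<\pi/4$, the adaptive test is consistent. The same holds whenever $1-\theta/\theta_c\le p^{-c}$ for some $c>0$. Every individual norm remains subject to Theorem 3.
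- If $b>\pi/4$, the power of the adaptive test tends to $\alpha$. Now choose $k$ with $1+p\varepsilon_1^3\ll k\ll p$. Lemmas 1 and 2, with $k_0=k_1=k$, give $\mathrm{pow}_k(\alpha)\to\Phi\{\pi/4-\Phi^{-1}(1-\alpha)\}$, where $\Phi$ is the standard normal distribution function. This is about $0.195$ at $\alpha=0.05$.

Adaptation can therefore do strictly better or strictly worse than the best fixed $k$.

## 5 Discussion

The Ky-Fan scan acts like roughly $\log K$ separate tests, and it is most sensitive to signals present on many of those scales at once.

Our results concern the statistic with exact null moments and exact critical values. We have not proved them for the permutation estimates used in practice, nor for the minimum $p$-value variant. Unequal sample sizes, non-Gaussian data, general bulk spectra and the boundary case $\Delta_p\to0$ also remain open. Convergence in Darling–Erdős theorems is typically very slow, so we do not propose the Gumbel limit as a substitute for permutation in finite samples.

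# Appendix

## A Proofs of results in Section 3

### A.1 Conventions and supporting lemmas

Throughout, $p$ is large. We write $F=\mathcal O(a)$ if $\|F\|_q\le C_qa$ for every finite $q$, uniformly in the parameters displayed. We put $F^\circ=F-\mathrm EF$. An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(p^{-q})$ for every $q$.

Let $\omega=(2Np)^{-1/2}$, and let $X,Y$ be independent $N\times p$ standard Gaussian matrices. We may take
$$D:=\frac{\widehat\Sigma_1-\widehat\Sigma_2}{2\tau}=\omega\big(\Sigma_1^{1/2}X^\top X\Sigma_1^{1/2}-\Sigma_2^{1/2}Y^\top Y\Sigma_2^{1/2}\big).$$
Rescaling leaves $Z_k$ unchanged. So from now on $T_k=\sigma_1+\dots+\sigma_k$, where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $D$, and $T_0=0$. A superscript $0$ refers to $\Sigma_1=\Sigma_2=I$ with the same $X,Y$. In terms of the independent standard Gaussian matrices $A=(X+Y)/\sqrt2$ and $B=(X-Y)/\sqrt2$,
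$$D^0=\omega(A^\top B+B^\top A).$$

We can rewrite
$$H_\pm=e_*I_r-R(m_*)\frac{S_1+S_2}2\mp\frac{S_1-S_2}{2\tau(1-\tau^2m_*^2)}.$$
Hence in all three theorems $\|S_1-S_2\|\lesssim\tau$, and each $\varepsilon_l$ is either nonnegative or at most $-c$. We assume these two properties throughout, and let $d$ be the number of negative $\varepsilon_l$. By standard Gaussian matrix bounds, $\|D\|$, $\|A\|/\sqrt N$ and $\|B\|/\sqrt N$ are $\mathcal O(1)$, and are bounded by a constant w.o.p.

The following four lemmas are proved in Appendix B.

**Lemma 1.** *There is $c_0>0$ with the following property. For $1\le k\le c_0p$ there are numbers $\kappa_k$ and $\bar T_k$, depending only on $(k,p,n)$, with*
$$\kappa_k\asymp(k/p)^{2/3},\qquad 0<\log(\kappa_{k+1}/\kappa_k)\lesssim1/k,\qquad k(e_*-\kappa_k)\le\bar T_k\le ke_*,$$
*and there is a continuous process $W(\kappa)$, such that:*

*(i) $(\sigma_{d+1}-e_*)_+=\mathcal O(p^{-2/3})$, and if $d\ge1$ then $\sigma_d\ge e_*+c$ w.o.p.;*

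*(ii) $W(\kappa)=\mathcal O(1)$ and $W(\kappa)-W(\kappa')=\mathcal O(|\log(\kappa/\kappa')|^{1/2})$;*

*(iii) $T_{k+d}-T_d=\bar T_k+\frac2\pi\kappa_k\{W(\kappa_k)+\mathcal O(k^{-1/5})\}$.*

Set
$$t_k=\tfrac12\log\kappa_k,\qquad\vartheta(\kappa)=(p\kappa^{3/2})^{-1/5}+\kappa^{1/2},\qquad\varphi(a)=\mathrm E(1-a^2\mathsf C^2)_+,$$
where $\mathsf C$ is standard Cauchy. The function $\varphi$ is continuous on $[0,\infty)$, with $\varphi(0)=1$, $0\le\varphi(a)\le\min(1,1/a)$ and $|a\varphi'(a)|\le2$.

**Lemma 2.** *(i) There are numbers $\tilde\varepsilon_l$, each equal to $\varepsilon_l$ times a factor in $[c,C]$, such that*
$$\mathrm{Var}\,W(\kappa_k)=1+O(\vartheta(\kappa_k)),\qquad \mathrm EW(\kappa_k)-\mathrm EW^0(\kappa_k)=\mu(t_k)+O(\vartheta(\kappa_k)),$$
*where $\mu(t)=\frac\pi4\sum_{l>d}\varphi(\tilde\varepsilon_le^{-t})$.*

*(ii) Let $L\to\infty$ and $L^{50}\le k_0\le k_1\le pL^{-50}$. Suppose $\mathcal I=[t_{k_0},t_{k_1}]$ has length at most $L$, and let $\beta$ be $0$ or $\mu$. Then, uniformly in $u$,*
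$$\mathbb P\Big[\max_{k_0\le k\le k_1}\{W(\kappa_k)^\circ+\beta(t_k)\}\le u\Big]$$
*lies, up to $o(1)$, between the two probabilities $\mathbb P\{\max_{\mathcal I}(\xi+\beta)\le u\pm L^{-1/4}\}$.*

**Lemma 3.** *If $u\to\infty$ and $|\mathcal I|\sqrt{2\log u}\,e^{-u^2/2}/(2\pi)\to\lambda\in(0,\infty)$, then $\mathbb P(\max_{\mathcal I}\xi\le u)\to e^{-\lambda}$. In particular, $\max_{\mathcal I}\xi=\sqrt{2\log|\mathcal I|}+o_P(1)$ as $|\mathcal I|\to\infty$.*

**Lemma 4.** *(i) Let $\Sigma_1=\Sigma_2$. For each fixed $c_1>0$, $\mathrm{Var}\,T_k\gtrsim1$ when $k\ge c_1p$. If $d\ge1$, then $\mathrm{Var}\,T_k\gtrsim1/p$ for all $k\ge1$.*

*(ii) $\mathrm E\,\mathrm{Var}(T^0_k\mid A)\gtrsim(k/p)^{4/3}$ for $1\le k\le p$.*

We record two maximal inequalities. The sum $T_l-T_k$ is $\sqrt{l-k}$-Lipschitz in $D$ for the Frobenius norm. The differential of $(X,Y)\mapsto D$ has norm $\mathcal O(p^{-1/2})$. The Gaussian Poincaré inequality in $L^q$ thus gives $(T_l-T_k)^\circ=\mathcal O(\sqrt{(l-k)/p})$. With dyadic chaining, this yields
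$$T_d^\circ=\mathcal O(p^{-1/2}),\qquad\max_{k\le p}|T_k^\circ|=\mathcal O(1).\tag{2}$$
Lemma 1, Kolmogorov's continuity criterion and the summability of $k^{-q/5}$ for $q>5$ give, uniformly in $i$,
$$\max_{2^i\le k<2^{i+1},\ k\le c_0p}\frac{|T_{k+d}-T_d-\bar T_k|}{\kappa_k}=\mathcal O(1).\tag{3}$$

### A.2 Proof of Theorem 1

Here $d\ge1$ exactly when $k_*=p^{1/4}$, and in that case $p^{-1/2}=(k_*/p)^{2/3}$. By (2) and Lemmas 1 and 2,
$$\mathrm{sd}(T_{k+d})=\tfrac2\pi\kappa_k\big[1+O\{\vartheta(\kappa_k)+(k_*/k)^{2/3}\}\big].\tag{4}$$
So $\mathrm{sd}(T_{k+d})\asymp\kappa_k$ for $C_1k_*\le k\le c_1p$, with suitable constants. Put $k_0=\lceil k_*L^{50}\rceil$ and $k_1=\lfloor KL^{-50}\rfloor$.

We first discard the indices outside $[k_0+d,k_1+d]$.

- The maximum of $|Z_k|$ over $k\le C_1k_*+d$ is $O_P(1)$. If $d=0$, it involves boundedly many standardized variables. If $d\ge1$, summing (3) over dyadic blocks shows that the numerators are simultaneously $\mathcal O(p^{-1/2})$, and Lemma 4(i) applies.
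- The maximum over $k\ge c_1p$ is $O_P(1)$, by (2) and Lemma 4(i).
- The other discarded indices up to $K$ fill $O(\log L)$ dyadic blocks. By (3), (4) and a fourth-moment union bound, they contribute $O_P\{(\log L)^{1/4}\}$.

All three contributions are $o_P(\sqrt{\log L})$.

On $[k_0,k_1]$, the largest of the errors $\mathcal O(k^{-1/5})$ in Lemma 1(iii) has tenth-moment norm at most $C(\sum_{k\ge k_0}k^{-2})^{1/10}\lesssim L^{-5}$. Also $\max|W(\kappa_k)|=O_P(L^{1/4})$ on this range. Together with (2) and (4), these bounds give
$$\max_{k_0\le k\le k_1}|Z_{k+d}-W(\kappa_k)^\circ|=O_P(L^{-5}).\tag{5}$$

The interval $\mathcal I=[t_{k_0},t_{k_1}]$ has length $L/3+O(\log L)$. For
$$u=\frac{2\log L+\frac12\log\log\log L-\log(6\pi)+x}{\sqrt{2\log L}},$$
we have $|\mathcal I|\sqrt{2\log u}\,e^{-u^2/2}/(2\pi)\to e^{-x}$. Changing $u$ by $O(L^{-1/4})$ does not affect this limit. Lemmas 2(ii) and 3 complete the proof. ∎

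### A.3 Proof of Theorem 2

Now $d=0$. Take $L=\log K$, and define $k_0,k_1,\mathcal I$ as above with $k_*=1$. By Theorem 1, the critical value is $a(0)+o(1)$. Since $D-D^0$ has rank at most $2r$,
$$\max_k|T_k-T^0_k|\le2r\|D-D^0\|=\mathcal O(1).\tag{6}$$
By (2), (3), (6) and Lemma 4(ii), the indices outside $[k_0,k_1]$ again contribute $o_P(\sqrt{\log L})$. Inside this range, the argument for (5) and Lemma 2(i) give
$$Z_k=W(\kappa_k)^\circ+\mu(t_k)+O_P(L^{-5})$$
uniformly. By Lemma 2(ii), it suffices to study $\max_{\mathcal I}(\xi+\mu)$.

The endpoints of $\mathcal I\subset(-\infty,0]$ are $-\frac13\log p+O(\log L)$ and $O(\log L)$. Write $a(\varepsilon_l)=\sqrt{2\log x_l}$, where $x_l=\log\max\{e,\min(p,1/\varepsilon_l)\}$.

(a) Let $l$ attain the maximum in $\Delta_p$. Then $a(\varepsilon_l)\ge a(0)-O(1)$, so $x_l=L^{1-o(1)}$. The interval $\mathcal I\cap\{t\ge\log\varepsilon_l+\log L\}$ therefore has length at least $x_l/4$. On it, $\mu\ge\pi l/4-o(1)$. Lemma 3 gives
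$$\max_{\mathcal I}(\xi+\mu)\ge a(\varepsilon_l)+\pi l/4-o_P(1)=a(0)+\Delta_p-o_P(1),$$
which proves (a).

(b) Define the nested intervals $\mathcal I_l=\mathcal I\cap\{t\ge\log\varepsilon_l-\log L\}$, with $\mathcal I_{2r+1}$ empty. We have $|\mathcal I_l|\le x_l+\log L$. On $\mathcal I_l\setminus\mathcal I_{l+1}$, we have $\mu\le\pi l/4+O(1/L)$. By Lemma 3, the maximum of $\xi+\mu$ on this set is at most
$$\max\{a(\varepsilon_l),\sqrt{2\log\log L}\}+\pi l/4+o_P(1).$$
For some $c>0$, this is below $a(0)-c$ with probability tending to one. So $\mathcal I_1$ can be discarded.

Since $a(\varepsilon_1)\le a(0)-\pi/4$, we have $x_1=o(L)$. Thus $\mathcal I\setminus\mathcal I_1$ is an interval of length $(1+o(1))L/3$, and $\mu=O(1/L)$ on it. The normalized statistic therefore has the same continuous limit law as under the null, and the power tends to $\alpha$. ∎

### A.4 Proof of Theorem 3

By Lemma 1, (2), (6) and Lemma 4(ii), $Z_k=\mathcal O(1)$ uniformly in $k\le p$, under both hypotheses. We now bound the null upper tail from below. The use of Ehrhard's inequality here follows Paouris and Valettas (2018).

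Under the null, $\mathrm E\,\mathrm{Var}(Z_k\mid A)\ge c$ and $\mathrm EZ_k^4\le C$. By the Paley–Zygmund and Markov inequalities, there is a set of matrices $A$ of probability at least $c$ on which
$$\mathrm{Var}(Z_k\mid A)\ge c,\qquad\mathrm E(Z_k^4\mid A)\le C.$$

Fix such an $A$. Then $Z_k$ is a convex function of $B$. By Ehrhard (1983), the function $y\mapsto\Phi^{-1}\{\mathbb P(Z_k\le y\mid A)\}$ is concave. Equivalently, $Z_k$ is conditionally distributed as $\psi(\mathsf Z)$, with $\mathsf Z$ standard normal and $\psi$ convex and nondecreasing. The median satisfies $|\psi(0)|\le C$, and for $s>0$,
$$c\le\mathrm E\{\psi(\mathsf Z)-\psi(0)\}^2\le\{\psi(s)-\psi(-s)\}^2+C\,\mathbb P(|\mathsf Z|>s)^{1/2}.$$
Taking $s$ to be a large constant gives $\psi(s)-\psi(-s)\ge c$. By convexity, $\psi(x)\ge cx-C$ for $x\ge0$.

Consequently $\mathbb P_{H_0}(Z_k>y)\ge c\exp(-Cy^2)$ for $y\ge0$. When $\alpha$ is below a fixed constant, the critical value of $Z_k$ is thus at least $c\sqrt{\log(1/\alpha)}$. Markov's inequality for $Z_k^2$ under the alternative gives the claim. Larger $\alpha$ are covered by enlarging $C$. ∎

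## B Proofs of the supporting lemmas

For a vector field $V=(V_A,V_B)$ on the space of pairs $(A,B)$, let $\delta(V)=\langle(A,B),V\rangle-\operatorname{div}V$. Gaussian integration by parts reads
$$\mathrm E\{F\delta(V)\}=\mathrm E\langle V,\nabla F\rangle.$$
We also use Meyer's inequality (Nualart, 2006, Proposition 1.5.4). For $1<q<\infty$, with a constant independent of the dimension,
$$\|\delta(V)\|_q\le C_q\big(\||V|_F\|_q+\||\nabla V|_F\|_q\big),$$
where $|\cdot|_F$ is the Frobenius norm. The moments of all quantities below are bounded by powers of $p$, so complements of w.o.p. events can be ignored in moment estimates.

### B.1 A local law without logarithmic loss

In B.1 and B.2 we take $D=D^0$. The idea of obtaining sharp moment bounds from loop equations is due to Bourgade et al. (2022), for β-ensembles. Put
$$G=(z-D)^{-1},\quad M=A^\top A/N,\quad g=p^{-1}\operatorname{tr}G,\quad g_M=p^{-1}\operatorname{tr}(MG),\quad\eta=|\operatorname{Im}z|.$$

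Since $J'(m_*)=0<J''(m_*)$, on a disc $|x-m_*|\le2b$ we can write $J=e_*+w^2$. Here $w$ is conformal, real on the real axis, and satisfies $\operatorname{Re}w'\le-c$. With the principal root $\zeta=\sqrt{z-e_*}$, define
$$m(z)=w^{-1}(\zeta)=m_*-c_*\zeta+O(|\zeta|^2),\qquad c_*\asymp1.$$
Constants are uniform because $\tau$ ranges over a compact subset of $[0,\infty)$.

Choose $b_0>0$ so small that $|J-e_*|\ge2b_0$ on the circle $|x-m_*|=b$, and $|m(e_*+b_0)-m_*|\le b/2$. For any fixed $c>0$, let
$$\mathcal D=\{z:|\operatorname{Re}z-e_*|\le b_0,\ cp^{-2/3}\le\operatorname{Im}z\le b_0\}.$$

**Lemma 5.** *On $\mathcal D$,*
$$\operatorname{Im}g=\mathcal O(\operatorname{Im}\zeta),\qquad g-m=\mathcal O\{1/(p\eta)\},\qquad g_M-R(m)=\mathcal O\{1/(p\eta)\}.$$
*Moreover, $(\|D^0\|-e_*)_+=\mathcal O(p^{-2/3})$.*

**Proof.** *Step 1: loop equations.* Let $U=(2\omega/p)AG$. Using $dG=G(dD)G$ and $\operatorname{tr}(DG)=p(zg-1)$, we compute
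$$\operatorname{div}_B(AG)=\omega N\{\operatorname{tr}(MG)\operatorname{tr}G+\operatorname{tr}(MG^2)\},$$
$$\operatorname{div}_A(AG)=N\operatorname{tr}G+\tfrac12\{\operatorname{tr}(DG)\operatorname{tr}G+\operatorname{tr}(DG^2)\}.$$
It follows that
$$\begin{aligned}Q_1&:=zg-1-gg_M=\delta(0,U)+p^{-2}\operatorname{tr}(MG^2),\\ Q_2&:=g_M-g-\tau^2g(zg-1)=\delta(\tau U,0)+\tau^2p^{-2}\operatorname{tr}(DG^2).\end{aligned}\tag{7}$$

Let $\Lambda=p^{-2}|G|_F^2=|\operatorname{Im}g|/(p\eta)$. A linear map $E\mapsto E_1EE_2$ has Frobenius norm $|E_1|_F|E_2|_F$. So w.o.p.,
$$|U|_F+|\nabla U|_F\lesssim p^{-3/2}|G|_F+\Lambda\lesssim\Lambda+1/p.$$
By Meyer's inequality,
$$\|Q_1\|_q+\|Q_2\|_q\lesssim\|\Lambda\|_q+1/p.\tag{8}$$
Eliminating $g_M$ gives
$$Q_1+gQ_2=P(z,g),\qquad P(z,x)=x(1-\tau^2x^2)\{z-J(x)\},$$
where $P$ is a polynomial with $P(z,0)=-1$.

*Step 2: selecting the root.* Take $C_0$ so large that $|g|\le m_*/2$ w.o.p. on $\operatorname{Re}z=C_0$, and $\|D\|\le C_0$ w.o.p. Let
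$$\mathcal D'=\{e_*+b_0\le\operatorname{Re}z\le C_0,\ cp^{-2/3}\le\operatorname{Im}z\le p^{-2/5}\}.$$
We claim that w.o.p. $|g|<m_*$ throughout $\mathcal D'$ and $|g-m_*|<b$ throughout $\mathcal D$.

First restrict to $\eta\ge p^{-2/5}$, where $\Lambda\le p^{-1/5}$. By (8), a union bound over a polynomially fine net, and Lipschitz continuity, w.o.p. $Q_1,Q_2=o(1)$ uniformly. Hence $J(g)=z+o(1)$ wherever $|g|\le m_*+b$.

The Taylor coefficients of $R$ are nonnegative, and $R'(m_*)=m_*^{-2}$. This has two consequences. First, $|J(x)|\le e_*$ when $|x|=m_*$. Second,
$$|J(x)-J(y)|\ge|x-y|\big(|xy|^{-1}-m_*^{-2}\big),\qquad 0<|x|,|y|\le m_*.$$
The first fact prevents $g$ from reaching the circle $|x|=m_*$ as $\operatorname{Re}z$ decreases from $C_0$ to $e_*+b_0$. Let $y\in(0,m_*)$ solve $J(y)=\operatorname{Re}z$. The second fact gives, on $\mathcal D'$,
$$|g-y|\lesssim|Q_1|+|Q_2|+\eta.\tag{9}$$
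In particular, $|g-m_*|<b$ at $e_*+b_0+ip^{-2/5}$. By the choice of $b_0$, $g$ cannot reach the circle $|x-m_*|=b$ in $\mathcal D$. This proves the claim for $\eta\ge p^{-2/5}$.

The function $\eta|\operatorname{Im}g|$ increases with $\eta$. So on the rest of both regions, w.o.p. $\Lambda\lesssim p^{-2/5}/(p\eta^2)\lesssim p^{-1/15}$. Repeating the argument proves the claim and (9) in full.

*Step 3: sharp bounds.* On $\mathcal D$, write $w=w(g)$, setting $w=\zeta$ on the exceptional event. On the good event, $\operatorname{Im}w\asymp|\operatorname{Im}g|$ and $|w^2-\zeta^2|\lesssim|Q_1|+|Q_2|$. Both $w$ and $\zeta$ lie in the upper half-plane, so
$$|\operatorname{Im}w-\operatorname{Im}\zeta|\le\min_\pm|w\pm\zeta|\le\min\big\{|w^2-\zeta^2|/|\zeta|,\ |w^2-\zeta^2|^{1/2}\big\}.$$
Put $s=\|\operatorname{Im}w\|_q+\operatorname{Im}\zeta$. Since $\operatorname{Im}\zeta\ge\eta/(2|\zeta|)\gtrsim\eta$, (8) gives
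$$s\le2\operatorname{Im}\zeta+C_q\min\big\{s/(p\eta|\zeta|),\ \sqrt{s/(p\eta)}\big\}.$$
If $p\eta|\zeta|\ge2C_q$, the first bound gives $s\lesssim\operatorname{Im}\zeta$. Otherwise $\eta\asymp|\zeta|^2\asymp p^{-2/3}$, and the second bound gives the same conclusion.

Thus $Q_1,Q_2=\mathcal O\{\operatorname{Im}\zeta/(p\eta)\}$, and
$$|w-\zeta|\le|w^2-\zeta^2|/\operatorname{Im}\zeta=\mathcal O\{1/(p\eta)\}.$$
The estimate for $g_M$ follows from the definition of $Q_2$ and the identity $m+\tau^2m(zm-1)=R(m)$.

*Step 4: the norm.* Let $\eta=p^{-2/3}$ and $z_l=e_*+l\eta+i\eta$ for $l\ge1$. An eigenvalue within $\eta$ of $\operatorname{Re}z_l$ forces $p\eta|\operatorname{Im}g(z_l)|\ge1/2$. On $\mathcal D$, this quantity is $\mathcal O(l^{-1/2})$ by Step 3. On $\mathcal D'$, (8) and (9) give $\operatorname{Im}g=\mathcal O(\eta)$, and hence the same bound. Markov's inequality, summation over $l$, and the symmetry $B\mapsto-B$ finish the proof. ∎

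By Cauchy's formula, each $z$-derivative of the last two estimates on $\mathcal D$ costs a factor $1/\eta$, after shrinking $b_0$. We extend $m$ by $m(\bar z)=\overline{m(z)}$ and $m(-z)=-m(z)$. By symmetry, the estimates hold on all four reflections of $\mathcal D$. Near $-e_*$, the symbol $\zeta$ means $\sqrt{-z-e_*}$.

### B.2 An approximate integration by parts formula

Let $\Theta(z)=\operatorname{tr}G(z)-pm(z)$. The next lemma plays the role of the Stein identity in Lambert et al. (2019).

**Lemma 6.** *For $z,z'$ in $\mathcal D$ or its reflections, there are vector fields $V_z$ such that*
$$\Theta(z)^\circ=\delta(V_z)+\mathcal O\Big(\frac1{p\eta^2|\zeta|}\Big),$$
$$\langle V_z,\nabla\Theta(z')\rangle=\frac{\mathbf 1\{z,z'\text{ are near the same edge}\}}{2\zeta\zeta'(\zeta+\zeta')^2}+\mathcal O\Big(\frac1{|\zeta\zeta'|}+\frac1{p|\zeta|\eta\eta'^2}\Big).$$

**Proof.** Write $x=m(z)$ and $y=m(z')$. Let $\varpi=\partial_xP(z,x)=-x(1-\tau^2x^2)/m'(z)$, so that $|\varpi|\asymp|\zeta|$. By Lemma 5 and its proof,
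$$Q_1+xQ_2=P(z,g)-(g-x)Q_2=\varpi(g-x)+\mathcal O\{(p\eta)^{-2}\}.$$
The trace terms in (7) equal $-g_M'/p$ and $-\tau^2(zg)'/p$. They are therefore deterministic up to $\mathcal O\{(p\eta)^{-2}\}$. This proves the first formula with $V_z=(p/\varpi)(\tau xU,U)$.

Since $\nabla\Theta(z')=2\omega(BG(z')^2,AG(z')^2)$,
$$\langle V_z,\nabla\Theta(z')\rangle=\frac2{p\varpi}\operatorname{tr}\{(M+\tau^2xD)G(z)G(z')^2\}=\frac2\varpi\,\partial_{z'}\frac{F(z)-F(z')}{z-z'},$$
where $F(s)=g_M(s)+\tau^2x\{sg(s)-1\}$.

Replace $F$ by $F_0(s)=R(m(s))\{1+\tau^2xm(s)\}$. This changes the divided difference by $\mathcal O\{1/(p\eta\eta'^2)\}$. To see this, estimate its three terms separately if $|z-z'|\ge\max(\eta,\eta')/4$, and use Taylor's formula otherwise.

From $z=J(x)$ and $z'=J(y)$ we obtain
$$F_0(z')=(1-\tau^2x^2)\Big\{\frac{y(z-z')}{x-y}+\frac1x\Big\}.$$
The deterministic term is therefore
$$2\Big\{\frac{m'(z)m'(z')}{(x-y)^2}-\frac1{(z-z')^2}\Big\}.$$
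At opposite edges this is $O(1/|\zeta\zeta'|)$. At the same edge, $m$ is a conformal function of $\zeta$, so
$$\frac{m'(z)m'(z')}{(x-y)^2}=\frac1{4\zeta\zeta'}\Big\{\frac1{(\zeta-\zeta')^2}+O(1)\Big\}.$$
Subtracting $(\zeta^2-\zeta'^2)^{-2}$ gives the second formula. ∎

### B.3 Perturbations of bounded rank

We return to general $D$, with resolvent $G$. Let
$$\Xi=\frac{c_*}2\Big\{\frac{S_1}{(1-\tau m_*)^2}+\frac{S_2}{(1+\tau m_*)^2}\Big\}.$$
Let $\tilde\varepsilon$ range over the eigenvalues of $\Xi^{-1/2}H_+\Xi^{-1/2}$. By the min–max principle, these equal the eigenvalues of $H_+$ up to factors in $[c,C]$. Together with their counterparts for $H_-$, they are the $\tilde\varepsilon_l$ of Lemma 2.

**Lemma 7.** *Lemma 1(i) holds. Moreover, on $\mathcal D$,*
$$\operatorname{tr}G-\operatorname{tr}G^0=\sum_{\tilde\varepsilon}\frac1{2\zeta(\tilde\varepsilon+\zeta)}+\mathcal O\Big(\frac{(p\eta|\zeta|)^{-1/2}+|\zeta|}{\eta}\Big).$$
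*The same formula holds for $-D$ and $-D^0$, with the samples exchanged.*

**Proof.** The matrices $D$ and $D^0$ share their lower $(p-r)\times(p-r)$ block $\tilde D$, whose resolvent we call $\tilde G$. Consider the Schur complement $h(z)=z-D_{11}-D_{12}\tilde GD_{21}$. Then
$$\operatorname{tr}G-\operatorname{tr}\tilde G=\operatorname{tr}(h^{-1}h'),$$
and this is $O(1/\eta)$ by interlacing.

Condition on the last $p-r$ columns of $X$ and $Y$. The entries of $h$ are then Gaussian quadratic forms, with fluctuations of conditional size $p^{-1/2}+p^{-1}|\tilde G|_F$. By Lemma 5 and interlacing, this is $\mathcal O\{|\zeta|(p\eta|\zeta|)^{-1/2}\}$. Padding $\tilde G$ with zeros, the conditional mean of $h$ is
$$z-\frac{S_1-S_2}{2\tau}-\omega^2\operatorname{tr}(\tilde GX^\top X)S_1-\omega^2\operatorname{tr}(\tilde GY^\top Y)S_2.$$

Replacing $\tilde G$ by $G^0$ costs $\mathcal O\{1/(p\eta)\}$, because their difference has rank at most $r$. The matrices $X^\top X$ and $Y^\top Y$ equal $(A^\top A+B^\top B\pm D^0/\omega)/2$. By Lemma 5, applied also with $A$ and $B$ exchanged, the two scalar coefficients are $m/\{2(1\mp\tau m)\}+\mathcal O\{1/(p\eta)\}$. So $h$ is approximated by
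$$z-\frac1{2\tau}\Big(\frac{S_1}{1-\tau m}-\frac{S_2}{1+\tau m}\Big).$$
Expanding in $\zeta$ gives
$$h=H_++\zeta\Xi+\mathcal E,\qquad\|\mathcal E\|\le C|\zeta|^2+\mathcal O\{|\zeta|(p\eta|\zeta|)^{-1/2}\}.\tag{10}$$
The derivative $\mathcal E'$ obeys the same moment bound divided by $\eta$.

We have $\operatorname{Re}\zeta>0$, and each $\tilde\varepsilon$ is nonnegative or at most $-c$. For small $b_0$ this implies $\|(H_++\zeta\Xi)^{-1}\|\lesssim1/|\zeta|$. When $\|\mathcal E\|\le c|\zeta|$, a Neumann expansion gives
$$\Big|\operatorname{tr}(h^{-1}h')-\sum_{\tilde\varepsilon}\frac1{2\zeta(\tilde\varepsilon+\zeta)}\Big|\lesssim\frac{\|\mathcal E\|}{\eta|\zeta|}+\frac{\|\mathcal E'\|}{|\zeta|}.$$
When $\|\mathcal E\|>c|\zeta|$, the same bound holds because both terms on the left are $O(1/\eta)$. For $D^0$ we have $H_+=I_r/m_*$, so the sum is $O(1/|\zeta|)=O(|\zeta|/\eta)$. Subtracting the formula for $D^0$ from that for $D$ proves the expansion.

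For Lemma 1(i), take $z=e_*+\kappa+ip^{-2/3}$. Here $\hat k=p\kappa^{3/2}$ exceeds a large constant, and $\kappa\le4b_1$ for a small constant $b_1\le b_0/4$. Outside an event of probability $O(\hat k^{-q})$, for every $q$, Lemma 5 and (10) give
$$\|\tilde D\|\le e_*+\kappa/2,\qquad\|\mathcal E(z)\|\le C\kappa+\sqrt\kappa\,\hat k^{-1/12}.$$
The spectral decomposition of $\tilde G$ then shows that
$$0\preceq\operatorname{Re}h(z)-h(e_*+\kappa)\preceq(2\eta/\kappa)\operatorname{Im}h(z).$$
Hence $h(e_*+\kappa)$ lies between $H_++\frac12\sqrt\kappa\,\Xi$ and $H_++\frac32\sqrt\kappa\,\Xi$. It is therefore invertible, with as many negative eigenvalues as $H_+$. By the inertia formula for Schur complements, this is the number of eigenvalues of $D$ above $e_*+\kappa$.

Applying the same argument to $-D$ proves Lemma 1(i), with $\sigma_d>e_*+4b_1$ w.o.p. when $d\ge1$. ∎

### B.4 Proof of Lemma 1

*Step 1: a Helffer–Sjöstrand representation.* Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $f(x)=(x+1)_+\chi(x)$. For $v=x+iy$, define
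$$\tilde f(v)=(v+1)\{\chi(x)+iy\chi'(x)\}\,\chi\{4|y|/(x+1)\}\,\mathbf 1\{x>-1\}.$$
This is a compactly supported Lipschitz extension of $f$. Let $d\nu=-\pi^{-1}\bar\partial\tilde f\,dx\,dy$. The Cauchy–Pompeiu formula gives
$$f(\lambda)=\int\frac{d\nu(v)}{v-\lambda},\qquad\lambda\in\mathbb R.$$
The measure $\nu$ annihilates functions analytic on $|v|<3$, and it is supported in $1/5\le|v|<3$. Its density is bounded, and is $O(|y|)$ outside the cone $|y|\ge(x+1)/4$. Thus
$$\int_{|y|\le s}\frac{d|\nu|}{|y|}\lesssim s,\qquad\int\frac{d|\nu|}{|y|^{3/2}}<\infty.\tag{11}$$

For $cp^{-2/3}\le\kappa\le b_1$, put $\hat k=p\kappa^{3/2}$ and $d\nu_\kappa=\{1-\chi(\hat k^{2/3}|y|)\}d\nu$. With $\Theta=\operatorname{tr}G-pm$, define the real process
$$W(\kappa)=\frac\pi2\int\kappa\{\Theta(e_*+\kappa v)-\Theta(-e_*-\kappa v)\}\,d\nu_\kappa(v).\tag{12}$$
By Lemma 5 and interlacing, $\Theta=\mathcal O(1/\eta)$. So the integrand, including the cutoff, is $\mathcal O(1/|y|)$, and its derivative in $\log\kappa$ is $\mathcal O(1/y^2)$. Since $\min(1/|y|,s/y^2)\le s^{1/2}|y|^{-3/2}$, part (ii) follows from (11).

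*Step 2: removing the cutoff.* Let
$$\rho(s)=-\pi^{-1}\operatorname{Im}m(e_*-s+i0)\asymp\sqrt s,\qquad\ell(\kappa)=2p\int_0^\kappa(\kappa-s)\rho(s)\,ds.$$
Near $e_*$, the function $m(z)$ differs from $\int_0^{b_0}\rho(s)(z-e_*+s)^{-1}ds$ by an analytic function. Therefore
$$\sum_i\kappa f\Big(\frac{\sigma_i-e_*}\kappa\Big)=\ell(\kappa)+\frac2\pi\kappa W(\kappa)+\mathcal O(\kappa\hat k^{-1/3}),\tag{13}$$
where the only error comes from the cutoff.

To verify the size of this error, let $\eta\le\eta_0=2p^{-2/3}$ and $|x-e_*|\le3\kappa$. Monotonicity of $\eta|\operatorname{Im}\operatorname{tr}G|$ gives
$$|\operatorname{tr}G(x+i\eta)-\operatorname{tr}G(x+i\eta_0)|\le(\eta_0/\eta)\,|\operatorname{Im}\operatorname{tr}G(x+i\eta_0)|.$$
It follows that $\Theta(x+i\eta)=\mathcal O(p\sqrt\kappa\,\eta_0/\eta)=\mathcal O(\hat k^{1/3}/\eta)$. Now apply (11) with $s=2\hat k^{-2/3}$.

*Step 3: linearizing the Ky-Fan norm.* Define $\kappa_k$ by $\ell'(\kappa_k)=k$, and put $\bar T_k=k(e_*-\kappa_k)+\ell(\kappa_k)$. Choose $c_0$ so that $2\kappa_k\le b_1$ for $k\le c_0p$. The stated properties of these numbers follow from $\ell''(\kappa)\asymp p\sqrt\kappa$.

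We use the variational formula
$$T_{k+d}-T_d=\min_{\kappa\in\mathbb R}\Psi(\kappa),\qquad\Psi(\kappa)=k(e_*-\kappa)+\sum_{i>d}(\sigma_i-e_*+\kappa)_+,$$
in which $\Psi$ is convex. By Lemma 7, outside probability $O(k^{-q})$ the last sum equals the left side of (13) for all $\kappa\in[\kappa_k/2,2\kappa_k]$.

Let $k\ge4$ and $s=\kappa_kk^{-3/5}$. On that event, (13) and part (ii) give
$$\Psi(\kappa_k\pm s)-\Psi(\kappa_k)=\{\ell(\kappa_k\pm s)-\ell(\kappa_k)\mp ks\}+\mathcal O(\kappa_kk^{-3/10}).$$
The term in braces is positive and of order $\kappa_kk^{-1/5}$. By Markov's inequality, there is a subevent $\Omega_k$ with $\mathbb P(\Omega_k^c)\le C_qk^{-q}$ on which both differences lie in $(0,C\kappa_kk^{-1/5})$ and $|\Psi(\kappa_k)-\bar T_k|\le k\kappa_k$. For $k<4$, take $\Omega_k$ to be empty. On $\Omega_k$, convexity gives
$$0\le\Psi(\kappa_k)-\min\Psi\le C\kappa_kk^{-1/5}.$$
With (13), this proves (iii) on $\Omega_k$.

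By Hölder's inequality, $\Omega_k^c$ is harmless once we show that the average $\bar\sigma_k=(T_{k+d}-T_d)/k$ satisfies $\bar\sigma_k-e_*=\mathcal O(\kappa_k)$. The upper bound follows from (i). For the lower bound, $\bar\sigma_k\ge\bar\sigma_l\ge e_*-C\kappa_l$ on $\Omega_l$ whenever $k\le l\le c_0p$. Hence
$$\mathbb P(\bar\sigma_k<e_*-C\kappa_l)\le C_ql^{-q}.$$
Since $\bar\sigma_k\ge0$, integrating this tail bound finishes the proof. ∎

### B.5 Proof of Lemma 2

*Step 1: the drift.* For $a>0$,
$$\frac1{\sqrt v(a+\sqrt v)}=\int_{\mathbb R}\frac{a}{\pi(a^2+x^2)}\,\frac{dx}{v+x^2}.$$
Integrating against $\nu$ and using $f(-x^2)=(1-x^2)_+$ gives $\varphi(a)$. For $a=0$, the integral is $f(0)=1=\varphi(0)$.

Insert Lemma 7 into (12). Each $\tilde\varepsilon_l\ge0$ contributes $\frac\pi4\varphi(\tilde\varepsilon_l/\sqrt\kappa)$, and each negative one contributes $O(\sqrt\kappa)$. By (11), the remainder and the cutoff contribute $\mathcal O(\hat k^{-1/2}+\sqrt\kappa)$. Thus
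$$W(\kappa)=W^0(\kappa)+\mu(\tfrac12\log\kappa)+\mathcal O(\vartheta(\kappa)).\tag{14}$$

*Step 2: the covariance.* Define the real field $\mathbf V_\kappa$ by replacing $\Theta(z)$ with $V_z$ in (12). On the support of $\nu_\kappa$, we have $y^{-2}\le\hat k^{1/3}|y|^{-3/2}$. Also $|\zeta\zeta'(\zeta+\zeta')^2|\ge\eta\eta'$. Lemma 6 and (11) therefore give
$$W^0(\kappa)^\circ=\delta(\mathbf V_\kappa)+\mathcal O(\vartheta(\kappa)),\qquad\langle\mathbf V_\kappa,\nabla W^0(\kappa')\rangle=\Gamma+\mathcal O\{\vartheta(\kappa)+\vartheta(\kappa')\},\tag{15}$$
where, with $\zeta=\sqrt{\kappa v}$, $\zeta'=\sqrt{\kappa'v'}$ and both edges counted,
$$\Gamma=\frac{\pi^2}4\iint\frac{\kappa\kappa'\,d\nu(v)\,d\nu(v')}{\zeta\zeta'(\zeta+\zeta')^2}.$$

To evaluate $\Gamma$, use
$$\frac1{(\zeta+\zeta')^2}=\int_0^\infty se^{-s(\zeta+\zeta')}ds,\qquad\frac{e^{-s\sqrt v}}{\sqrt v}=\frac1\pi\int_{\mathbb R}\frac{\cos(sx)}{v+x^2}\,dx.$$
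With $j(s)=(\sin s-s\cos s)/s^2$, the second identity gives
$$\kappa\int\frac{e^{-s\zeta}}\zeta\,d\nu=\frac{4j(s\sqrt\kappa)}{\pi s}.$$
Hence
$$\Gamma=4\int_0^\infty j(s\sqrt\kappa)\,j(s\sqrt{\kappa'})\,\frac{ds}s.\tag{16}$$

This is a positive definite function of $t=\frac12\log(\kappa'/\kappa)$. As $j$ is the spherical Bessel function of order one, the Weber–Schafheitlin integral (Watson, 1944, §13.4) gives
$$\Gamma=\tfrac43e^{-|t|}\,{}_2F_1\big(1,-\tfrac12;\tfrac52;e^{-2|t|}\big)=4\sum_{l=1,3,5,\dots}\frac{e^{-l|t|}}{l(4-l^2)}.$$
Summing by partial fractions yields $\Gamma=\gamma(t)$ as in (1). Since $\gamma(0)=1$, part (i) follows from (14), (15) and integration by parts.

*Step 3: comparison of maxima.* On $\mathcal I$ we have $\vartheta\lesssim L^{-10}$. Take a grid in $\mathcal I$ of mesh at most $1/L$, with $O(L^2)$ points. Both $W(e^{2t})^\circ+\beta(t)$ and $\xi(t)+\beta(t)$ have increments $\mathcal O(|t-t'|^{1/2})$. By Kolmogorov's criterion, their largest oscillation over a grid cell has $q$th moment norm $O(L^{2/q-1/2})$, so it is $o_P(L^{-1/4})$. The $t_k$ have spacing $O(L^{-50})$. It therefore suffices to compare maxima on the grid.

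Let $\mathbf W$ and $\boldsymbol\xi$ be the grid values of $W^\circ$ and of an independent copy of $\xi$. Let $\beta_i$ be the grid values of $\beta$. For a level $u'$, put
$$F(\mathbf x)=\prod_i\chi\{1+4L^{1/4}(x_i+\beta_i-u')\}.$$
This function lies between the indicators that $\max_i(x_i+\beta_i)$ is at most $u'$ and at most $u'+L^{-1/4}/4$. Its first and second partial derivatives are $O(L^{1/2})$.

We use Gaussian interpolation, as in Nourdin et al. (2014). Let $\mathbf W^0$ be the grid values of $(W^0)^\circ$. By (14), $|\mathrm EF(\mathbf W)-\mathrm EF(\mathbf W^0)|\to0$. Let $r_i$ and $r_{il}$ be the two error terms in (15), both $\mathcal O(L^{-10})$. Integration by parts gives
$$\frac d{ds}\mathrm EF(\sqrt s\,\mathbf W^0+\sqrt{1-s}\,\boldsymbol\xi)=\frac1{2\sqrt s}\sum_i\mathrm E(r_i\,\partial_iF)+\frac12\sum_{i,l}\mathrm E(r_{il}\,\partial_{il}F).$$
The integral of the right side over $s\in[0,1]$ is $O(L^{4+1/2-10})$, which tends to zero. This proves (ii). ∎

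### B.6 Proof of Lemma 3

We use the theorem of Qualls and Watanabe (1972) in the following form. Let $\xi$ be a continuous standardized stationary Gaussian process, with $\gamma(t)<1$ for $t\ne0$ and $1-\gamma$ regularly varying at zero with index $2$. If $s_u\to0$ satisfies $u^2\{1-\gamma(s_u)\}\to1$, then for fixed $T$,
$$\mathbb P\Big(\max_{[0,T]}\xi>u\Big)\sim\frac{T\{1-\Phi(u)\}}{\sqrt\pi\,s_u}.$$
By (16) and the Cauchy–Schwarz inequality, $|\gamma(t)|<1$ for $t\ne0$. By (1), $s_u\sim1/(u\sqrt{\log u})$. The probability above is thus asymptotic to $T\sqrt{2\log u}\,e^{-u^2/2}/(2\pi)$.

The rest is the usual blocking argument. Divide $\mathcal I$ into blocks of length $T$ separated by unit gaps. An exceedance in the gaps has probability at most $\lambda/T+o(1)$.

Discretize with mesh $u^{-6}$. By Gaussian concentration, the oscillation over a cell exceeds $u^{-3/2}$ with probability $O(e^{-cu^3})$. This is negligible over all $O(u^6e^{u^2/2})$ cells, and a shift of $u$ by $O(u^{-3/2})$ does not change $\lambda$.

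The function $\gamma$ decays exponentially, and $\gamma_0=\sup_{|t|\ge1}|\gamma(t)|<1$. By the normal comparison lemma (Leadbetter et al., 1983, Theorem 4.2.1), making the blocks independent changes the probability by at most
$$Cu^{12}|\mathcal I|\exp\{-u^2/(1+\gamma_0)\}\to0.$$
For independent blocks, the limit is $\exp\{-\lambda T/(T+1)\}$. Letting $T\to\infty$ finishes the proof. ∎

### B.7 Proof of Lemma 4

Let $(\lambda_i,\mathbf v_i)$ be the eigenpairs of $D$, ordered so that $|\lambda_i|=\sigma_i$. Almost everywhere, the derivative of $T_k$ along a vector field inducing the variation $\dot D$ is $\sum_{i\le k}\operatorname{sign}(\lambda_i)\mathbf v_i^\top\dot D\mathbf v_i$.

(i) Let $\Pi$ be either $I$ or the projection onto the first $r$ coordinates. Let $P_A,P_B$ be the projections onto the column spaces of $A,B$. The field $V=(P_BA\Pi,P_AB\Pi)$ induces $\dot D=\Pi D+D\Pi$. Also, $\delta(V)$ is a sum of two centered chi-squared variables, each with at most $p\operatorname{rank}\Pi$ degrees of freedom. Integration by parts and the Cauchy–Schwarz inequality give
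$$\mathrm{sd}(T_k)\gtrsim(p\operatorname{rank}\Pi)^{-1/2}\,\mathrm E\sum_{i\le k}\sigma_i|\Pi\mathbf v_i|^2.$$

For $\Pi=I$ and $k\ge c_1p$, the expectation is at least $cp$ by Lemma 1.

For the second choice of $\Pi$, we have $\sigma_1\le\|\tilde D\|+2\sigma_1|\Pi\mathbf v_1|$. If $d\ge1$, then w.o.p. $\sigma_1\ge e_*+4b_1$ and $\|\tilde D\|\le e_*+b_1$. So $|\Pi\mathbf v_1|\ge c$, and the expectation is at least $c$.

(ii) Take $D=D^0$. Let $k'=\min(k,\lfloor c_2p\rfloor)$ for a small constant $c_2\le c_0$, and let $\kappa=\kappa_{k'}\asymp(k/p)^{2/3}$. The function
$$F(x)=\frac\kappa{(x-e_*)^2+\kappa^2}-\frac\kappa{(x+e_*)^2+\kappa^2}$$
is odd, and nonnegative for $x\ge0$. Put $V=(0,(2\omega/p)AF(D))$. Its second component is $\operatorname{Im}U(-e_*+i\kappa)-\operatorname{Im}U(e_*+i\kappa)$. So Lemma 5 and Step 1 of its proof give $\|\delta(V)\|_2\lesssim1/(p\sqrt\kappa)$. Moreover,
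$$\langle V,\nabla T_k\rangle=2p^{-2}\sum_{i\le k}F(\sigma_i)\,\mathbf v_i^\top M\mathbf v_i,$$
and every term is nonnegative.

By Lemma 1, with probability at least $1/2$ we have both $\sigma_1\le e_*+C\kappa$ and $T_{k'}\ge k'(e_*-C\kappa)$. On this event, at least half of $\sigma_1,\dots,\sigma_{k'}$ lie within $3C\kappa$ of $e_*$. For these indices $F(\sigma_i)\gtrsim1/\kappa$, provided $c_2$ is small.

For the same indices, $\mathbf v_i^\top M\mathbf v_i\ge c$ w.o.p. If $\tau\le1/4$, this holds because $M\succeq cI$ w.o.p. If $\tau>1/4$, it follows from
$$\sigma_i=2\omega|\langle A\mathbf v_i,B\mathbf v_i\rangle|\lesssim\tau^{-1}(\mathbf v_i^\top M\mathbf v_i)^{1/2}.$$

The field $V$ moves only $B$, so $\mathrm E\{\delta(V)\mid A\}=0$. Therefore
$$\frac{\sqrt\kappa}p\asymp\frac{k'}{p^2\kappa}\lesssim\mathrm E\langle V,\nabla T_k\rangle=\mathrm E\big[\{T_k-\mathrm E(T_k\mid A)\}\delta(V)\big]\lesssim\frac{\{\mathrm E\,\mathrm{Var}(T_k\mid A)\}^{1/2}}{p\sqrt\kappa}.$$
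This gives $\mathrm E\,\mathrm{Var}(T_k\mid A)\gtrsim\kappa^2\asymp(k/p)^{4/3}$. ∎
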